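# Rational approximation with nested poles and the constant 2 log 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational empirical interpolation method and other greedy algorithms approximate $x^{-s}$, $0<s<1$, on $[\eta,1]$ by partial fractions whose negative poles are nested: a pole, once selected, is never moved. The classical nested pole sequences give errors $\rho^{-n+o(n)}$, where $\rho=\rho(\eta)$ is a conformal modulus, whereas best approximants converge like $\rho^{-2n}$. We ask for the largest $\kappa$ such that nested poles give an error at most $\rho^{-\kappa n+o(n)}$ at every degree $n$. For approximants whose coefficients grow subexponentially, we prove that $\kappa\le 2\log 2=1.386\ldots$ for every $\eta$, and we construct such approximants with $\kappa\to2\log2$ as $\eta\to0$. Their poles are explicit, independent of $s$, and based on a sequence of de Bruijn and Erdős. With no restriction on the coefficients, we prove that $\kappa\le 3/2+o(1)$ as $\eta\to0$.

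**Key words.** rational approximation, nested poles, empirical interpolation method, greedy algorithm, fractional PDE

**MSC codes.** 41A20, 41A25, 65D15

## 1. Introduction

Let $\mathcal A$ be a symmetric positive definite discretization of an elliptic operator, scaled so that its spectrum lies in $I=[\eta,1]$. A standard way to solve $\mathcal A^su=v$ with $0<s<1$ is to approximate $x^{-s}$ on $I$ by a partial fraction
$$r_n(x)=\sum_{i=1}^n\frac{c_{n,i}}{x+b_i},\qquad b_i>0, \tag{1.1}$$
see, e.g., [5, 7, 12]. Each pole costs one solve with $\mathcal A+b_i$. When the poles are *nested*, that is, when $b_i$ does not depend on $n$, all earlier solves are reused and the computation can be stopped or resumed at any degree.

Two convergence rates are classical for this problem. Let $L=\log(1/\eta)$ and let $\rho$ be the conformal modulus of the condenser formed by $I$ and $(-\infty,0]$. In terms of the complete elliptic integral $\mathsf K$,
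$$\frac{\pi^2}{L+\log16}\le\log\rho=\frac{\pi\,\mathsf K(\sqrt\eta)}{\mathsf K(\sqrt{1-\eta})}\le\frac{\pi^2}{L}. \tag{1.2}$$
Leja–Bagby points [3] and equidistributed sequences [8, 13] are nested and give the error $\rho^{-n+o(n)}$. Best approximants, whose poles change with $n$, have the error $\rho^{-2n+o(n)}$ [4, 9]. This factor of two is surveyed in [16]. The rational empirical interpolation method (rEIM) of Li and Li [11] and the greedy algorithms in [1, 12] also produce nested poles. In the experiments of [11], the AAA algorithm, which moves its poles, is more accurate at equal degree than both the rEIM and the orthogonal greedy algorithm, although the latter selects poles for the specific target.

In this paper, we ask how much of the factor of two is compatible with nested poles. We measure a sequence (1.1) approximating $f$ by its *index*
$$\kappa=\liminf_{n\to\infty}\frac{-\log\|f-r_n\|_{L^\infty(I)}}{n\log\rho}. \tag{1.3}$$
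The two classical rates have indices $1$ and $2$. We show that, if the coefficients grow subexponentially, the supremum $\kappa_{\rm st}$ of the indices attainable for $x^{-s}$ with nested poles satisfies
$$2\log2-CL^{-2/3}\le\kappa_{\rm st}\le2\log2\qquad(L\ge1).$$
The lower bound comes from one explicit pole sequence that works for all $s\in(0,1)$ and all $n$:
$$\|1-x^sr_n\|_{L^\infty(I)}\lesssim L^3\exp\Big(-2\log2\cdot\frac{\pi^2n}{L+CL^{1/3}}\Big).$$
To our knowledge, no nested pole sequence was known to have index above $1$ for any $\eta$, and no obstruction to index $2$ was known.

There are two limitations. For unrestricted coefficients our upper bound is $3/2+O(1/L)$, which does not match the construction. Also, the gain is asymptotic: with our unoptimized parameters, the guaranteed index exceeds $1$ only when $L$ is of order $10^3$ or larger.

The construction starts from the trapezoidal rule in the variable $\log b$, as in [5, 17], and compresses remote poles in the spirit of [10]. Halving the step size gives nested poles, but the error bound stagnates until a halving is complete. We therefore halve at different times in different places, using the sequence $\{\log_2(2j-1)\}$. De Bruijn and Erdős [6] proved that this sequence minimizes the upper limit of $n$ times the largest gap among the first $n$ points on a circle of unit length, the minimum being $1/\log2$. The final averaging step in our upper bound is modelled on their proof. The main new ingredient is Lemma 4.4, which shows that every stable nested scheme obeys the same local constraint as step halving. A different constraint on extensible rules, for equal-weight quadrature, is given in [14].

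By $A\lesssim B$ we mean $A\le CB$. Constants in the construction are absolute. In upper bounds for $\kappa$, intermediate constants may depend on everything except the degrees. Section 2 presents the algorithm and the main theorems, section 3 gives applications, and section 4 contains the proofs of the theorems.

## 2. Rational Approximation with Nested Poles

Let $\Omega=\mathbb C\setminus(-\infty,0]$. A *nested scheme* is a sequence $(r_n)_{n\ge1}$ of the form (1.1), with real coefficients and one sequence of distinct numbers $b_1,b_2,\ldots>0$. Poles and coefficients may depend on the target in any way.

We call the scheme *stable* if $\|r_n\|_{L^\infty(K)}\le e^{o(n)}$ for each compact $K\subset\Omega$. The dictionary elements $g(z,b)=(\eta+b)/(z+b)$ of [11] are bounded on $K\times(0,\infty)$. Hence a scheme is stable whenever
$$\sum_{i=1}^n\frac{|c_{n,i}|}{\eta+b_i}\le e^{o(n)}. \tag{2.1}$$
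In particular, every convergent scheme with nonnegative coefficients is stable.

Our construction applies to the family
$$\mathcal F=\{x^{-s}:0<s<1\}\cup\{(x^s+k)^{-1}:0<s\le\tfrac12,\ k>0\}.$$
Its members have the Stieltjes representation (cf. [11, section 4.1])
$$\frac1{x^s+k}=\int_0^\infty\frac{w(b)}{x+b}\,db,\qquad w(b)=\frac{\sin\pi s}{\pi}\,\frac{b^s}{(b^se^{i\pi s}+k)(b^se^{-i\pi s}+k)},\qquad k\ge0 .$$

For the construction, assume $L\ge1$ and set
$$W=4L^{1/3},\quad P=L+6W,\quad\alpha=-L-3W,\quad\Lambda=\frac P{\log2},\quad\theta=\frac{2\pi^2}{\Lambda}\,\frac{W^2-1}{W^2+\pi^2}\,e^{-4W/\Lambda}.$$
For $N\ge1$, let $m=m_N$ be the least integer of the form $2^j-1$ with $m\ge\theta N$. Let $v_i=\sin^2\frac{i\pi}{2(m+1)}$ for $1\le i\le m$, with Lagrange basis polynomials $\ell_i$. Writing $\{\cdot\}$ for the fractional part, define
$$\mathcal B_N=\big\{e^{\alpha+P\{\log_2j\}}:1\le j\le2N\big\}\cup\big\{\eta v_i,\ 1/v_i:1\le i\le m_N\big\}. \tag{2.2}$$
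The first set has exactly $N$ elements, given by the odd $j$. The sets $\mathcal B_N$ increase with $N$, and we list their union as $b_1,b_2,\ldots$ in order of first appearance.

**Algorithm 2.1 (staggered trapezoidal rule).**

*Input:* $f\in\mathcal F$ and an integer $N$ with $E:=\theta N\ge40$.

1. For an interval $A$, set $\displaystyle\chi_A(t)=\frac{\sqrt E}{\sqrt\pi\,W}\int_Ae^{-E(t-t')^2/W^2}dt'$.
2. For $l\in\mathbb Z$, set $u_l(t)=2^le^{(t-\alpha)/\Lambda}$ and
$$A_l=\{t\in[-L-W,W]:N\le e^{2W/\Lambda}u_l(t)<2N\},\qquad A_l^*=\{t\in\mathbb R:\operatorname{dist}(t,A_l)<2W\}.$$
3. For $1\le i\le m$, set
$$c_i^-=\int_0^\eta\chi_{(-\infty,-L-W)}(\log b)\,\ell_i(b/\eta)\,w(b)\,db,\qquad c_i^+=\int_1^\infty\chi_{(W,\infty)}(\log b)\,\ell_i(1/b)\,w(b)\,\frac{db}b .$$

*Output:*
$$R_N(x)=\sum_l\ \sum_{t\in A_l^*,\ u_l(t)\in\mathbb Z}\frac{\Lambda\,\chi_{A_l}(t)}{u_l(t)}\,\frac{e^tw(e^t)}{x+e^t}+\sum_{i=1}^m\Big(\frac{c_i^-}{x+\eta v_i}+\frac{c_i^+}{1+xv_i}\Big).$$

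The intervals $A_l$ partition $[-L-W,W]$, and at most two are nonempty because $L+2W<P$. Moreover $A_l^*\subset(\alpha,\alpha+P)$ and
$$N':=Ne^{-4W/\Lambda}<u_l<2N\quad\text{on }A_l^*. \tag{2.3}$$
Thus $t\in A_l^*$ and $u_l(t)=j\in\mathbb Z$ imply $t=\alpha+P\{\log_2j\}$ with $1\le j<2N$. All poles of $R_N$ therefore lie in $-\mathcal B_N$.

Put $\mathcal B_0=\emptyset$, and put $R_N=0$ when $\theta N<40$. We obtain a nested scheme by setting
$$r_n=R_N,\qquad N=\max\{M\ge0:\#\mathcal B_M\le n\}. \tag{2.4}$$

### 2.1. Convergence Estimate

**Theorem 2.2.** *Let $L\ge1$ and $f\in\mathcal F$. The scheme (2.4), whose poles depend only on $\eta$, satisfies for all $n\ge1$*
$$\Big\|1-\frac{r_n}f\Big\|_{L^\infty(I)}\lesssim L^3\exp\Big(-\frac{(2\pi^2\log2)\,n}{L+CL^{1/3}}\Big),\qquad\sum_{i=1}^n\frac{|c_{n,i}|}{\eta+b_i}\lesssim(L+n)^3f(\eta),$$
*with absolute constants. In particular, it is stable.*

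### 2.2. Optimality

We call $f$ *admissible* if it is analytic in $\Omega$, real on $(0,\infty)$, and has the following property. For almost every $\xi<0$, its restriction to the upper half-plane has an analytic continuation $f^+$ to a neighborhood of $\xi$, and $\operatorname{Im}f^+(\xi)\ne0$. All functions $(x^s+k)^{-1}$ with $0<s<1$ and $k\ge0$ are admissible.

Let $F=[-\infty,0]$, a compact subset of the Riemann sphere.

**Theorem 2.3.** *Let $0<\eta<1$ and let $f$ be admissible. Every stable nested scheme has index $\kappa\le2\log2$. If, in addition, the measures $\frac1n\sum_{i\le n}\delta_{-b_i}$ converge weakly on $F$, then $\kappa\le1$.*

So the poles of a stable scheme with index above $1$ cannot have a limit distribution. Combining Theorems 2.2 and 2.3 with (1.2) gives our main result.

**Corollary 2.4.** *For $L\ge1$ and $f\in\mathcal F$, the supremum of the indices of stable nested schemes lies in $[2\log2-CL^{-2/3},\,2\log2]$. The same holds for schemes satisfying (2.1).*

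Without stability we have a weaker bound.

**Theorem 2.5.** *Let $f=x^{-s}$ with $0<s<1$, and suppose $\log(16/\eta)>2\pi$. Every nested scheme satisfies*
$$\kappa\le\frac32\Big(1-\frac{2\pi}{\log(16/\eta)}\Big)^{-1}.$$
*For $s=1/2$, every nested scheme satisfies $\kappa\le3/2$, for every $\eta\in(0,1)$.*

We shall use some standard potential theory [15, 18]. Let $\mathsf G$ be the Green function of $\widehat{\mathbb C}\setminus I$, and let $G_n(z)=\sum_{i\le n}\mathsf G(z,-b_i)$. If a rational function $r$ has at most simple poles at $-b_1,\ldots,-b_n$ and no other poles on the sphere, then
$$|r(z)|\le\|r\|_{L^\infty(I)}\,e^{G_n(z)}. \tag{2.5}$$

Let $h$ be continuous on the sphere, harmonic off $I\cup F$, equal to $0$ on $F$ and equal to $\log\rho$ on $I$. Let $\tau$ be the probability measure on $F$ with density
$$\tau'(\xi)=\frac1{Z\sqrt{|\xi|(\eta-\xi)(1-\xi)}},\qquad Z=2\mathsf K(\sqrt{1-\eta})\ge\log\frac{16}\eta .$$
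In the upper half-plane, $h(z)=\frac\pi Z\big|\operatorname{Re}\int_0^z(\zeta(\eta-\zeta)(1-\zeta))^{-1/2}d\zeta\big|$. This formula and the Riesz representation give
$$h(z)=(\pi\tau'(\xi)+o(1))\,|\operatorname{Im}z|\quad(z\to\xi<0),\qquad\int\mathsf G(z,\xi)\,d\tau(\xi)=\log\rho-h(z). \tag{2.6}$$
In particular, $\int G_n\,d\tau=n\log\rho$.

## 3. Applications

### 3.1. Fractional Order PDEs

Let $u=\mathcal A^{-s}v$ and $u_n=r_n(\mathcal A)v$, with $r_n$ from (2.4). By the spectral theorem, the first bound in Theorem 2.2 also holds for $\|u-u_n\|/\|u\|$. The vectors $(\mathcal A+b_i)^{-1}v$ serve all orders $s$ and all tolerances. For $s\le1/2$, the same shifts serve implicit Euler steps of any size for $u_t+\mathcal A^su=v$.

If first the tolerance and then $\eta$ tend to zero, the number of solves is at most $1/(2\log2)+o(1)\approx72\%$ of the number corresponding to the rate $\rho^{-n}$. The rational Krylov method with our poles inherits the improved exponent, since its error is at most $2\|v\|\,\|f-r_n\|_{L^\infty(I)}$ [13, (3.1)].

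### 3.2. The rEIM

The next corollary shows that the gain cannot be obtained by recomputing coefficients on the classical nested poles. Its proof uses Walsh's overconvergence argument [18] and Bagby's energy argument [3].

**Corollary 3.1.** *Let $f$ be admissible. If $\frac1n\sum_{i\le n}\delta_{-b_i}\to\tau$, then $\kappa\le1$ for every choice of coefficients. This applies to the poles of the rEIM with candidate sets $(0,\infty)$ and $I$, when its maxima are attained up to a fixed factor.*

*Proof.* By (2.6), $G_n/n\to\log\rho-h$ locally uniformly in $\Omega$. If $\kappa>1$, then $\sum|r_{n+1}-r_n|$ converges locally uniformly in $\Omega$ by (2.5). The scheme is then stable, contradicting Theorem 2.3.

Let $x_i$ be the rEIM interpolation points and $q_n(z)=\prod_{i\le n}(z-x_i)/(z+b_i)$. The interpolation error of $g(\cdot,b)$ is $g(x,b)\,q_n(x)/q_n(-b)$, and $\eta\le g\le1$ on $I$. Integrating the logarithm of (2.5) against $\tau$ gives $\inf_F|q_n|\le\rho^n\|q_n\|_{L^\infty(I)}$. Hence $|q_n(x_{n+1})/q_n(-b_{n+1})|\ge c\rho^{-n}$ for some $c>0$. Multiplying these inequalities,
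$$\prod_{i<j\le N}\frac{|x_i-x_j|\,|b_i-b_j|}{(x_i+b_j)(x_j+b_i)}\ge c^N\rho^{-N^2/2}.$$

The factors are cross ratios, so we may make $I$ and $F$ bounded by a Möbius map. Let $(\nu_I,\nu_F)$ be a weak limit of the normalized counting measures of the points and poles. By lower semicontinuity, $\nu_I-\nu_F$ has logarithmic energy at most $\log\rho$. Among pairs of probability measures on the two plates, the minimal energy is $\log\rho$, and it is attained only by the equilibrium pair [2]. Thus $\nu_F=\tau$. ∎

### 3.3. Target-Dependent Greedy Algorithms

The orthogonal and Chebyshev greedy algorithms over the dictionary $\{g(\cdot,b)\}_{b>0}$ generate nested schemes, so Theorem 2.5 applies to them.

Measuring the error in $L^2(I)$ does not change a positive index. Indeed, $\mathsf G(z,\xi)\le C\operatorname{dist}(z,I)^{1/2}$ near $I$, uniformly in $\xi\in F$. For $r$ as in (2.5), Cauchy's estimate then gives $\|r'\|_{L^\infty(I)}\le Cn^2\|r\|_{L^\infty(I)}$, and so $\|r\|_{L^\infty(I)}\le Cn\|r\|_{L^2(I)}$. It remains to apply this to the terms of $f-r_n=\sum_{j\ge n}(r_{j+1}-r_j)$.

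Consequently, no selection rule that keeps its poles attains the best rational rate for $x^{-1/2}$ on any interval $I$, or for $x^{-s}$ when $\eta$ is small enough.

## 4. Convergence Analysis

### 4.1. The Staggered Trapezoidal Rule

Fix $f\in\mathcal F$ and $x\in I$. Let $\phi(t)=e^tw(e^t)/(x+e^t)$, so that $\phi>0$ on $\mathbb R$ and $\int_{\mathbb R}\phi=f(x)$.

**Lemma 4.1.** *The function $\phi$ is analytic for $|\operatorname{Im}t|<\pi$, and $|\phi(t)|\lesssim W^4f(x)$ for $|\operatorname{Im}t|\le y_0:=\pi(1-W^{-2})$.*

*Proof.* We have $|p+qe^{i\beta}|\ge(p+q)\cos(\beta/2)$ for $p,q\ge0$ and $|\beta|\le\pi$. Apply this to $x+e^{t+iy}$ with real $t$ and $|y|<\pi$. If $k>0$, apply it also to the two factors in the denominator of $w$. Their angles have absolute values $s(\pi+|y|)\le(\pi+|y|)/2$ and $s(\pi-|y|)\le\pi/2$. This gives analyticity and
$$|\phi(t+iy)|\lesssim(\pi-|y|)^{-2}\phi(t).$$
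The mean value property on the unit disk centered at $t$ now yields $\phi(t)\lesssim\int_{\mathbb R}\phi=f(x)$. ∎

**Lemma 4.2.** *Let $p<q$ lie in $\mathbb Z+\frac12$, let $d\ge1$, and let $H$ be analytic on the closed rectangle $[p,q]+i[-d,d]$. If $|H|\le V$ on the vertical sides, then*
$$\Big|\sum_{p<j<q}H(j)-\int_p^qH\Big|\le V+2e^{-2\pi d}\sum_\pm\int_p^q|H(u\pm id)|\,du .$$

*Proof.* The sum equals $\frac1{2i}\oint H(u)\cot\pi u\,du$. On the upper and lower halves of the contour write $\frac1{2i}\cot\pi u=\mp\frac12\pm(1-e^{\mp2\pi iu})^{-1}$. The constants produce $\int_p^qH$. The remaining factor has modulus at most $2e^{-2\pi d}$ on the horizontal sides and at most $e^{-2\pi|\operatorname{Im}u|}$ on the vertical sides. ∎

*Proof of Theorem 2.2.* We first show that
$$|f(x)-R_N(x)|\lesssim L^3e^{-E}f(x),\qquad E=\theta N. \tag{4.1}$$
This is trivial for $E<40$, so let $E\ge40$. Then $N'\ge2\Lambda$, and we always have $\Lambda>36$ and $W\ge4$. The cutoff functions used in Algorithm 2.1 sum to one and satisfy
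$$|\chi_A(t+iy)|\le\exp\big(EW^{-2}(y^2-\operatorname{dist}(t,A)^2)\big),\qquad t,y\in\mathbb R. \tag{4.2}$$

Consider a nonempty $A_l$. Let $t(u)=\alpha+\Lambda\log(2^{-l}u)$ be the inverse of $u_l$, and let $H(u)=\chi_{A_l}(t(u))\,\phi(t(u))\,\Lambda/u$. Let $p+\frac12$ and $q-\frac12$ be the least and greatest integers in $u_l(A_l^*)$. The part of $R_N(x)$ belonging to $A_l$ is $\sum_{p<j<q}H(j)$.

Take $d=y_0(N'-\frac12)/\Lambda\ge1$. Since $p\ge N'-\frac12$ by (2.3), on the rectangle of Lemma 4.2 we have
$$|\operatorname{Im}t(u)|\le y_0,\qquad|t'(u)|\le1,\qquad0\le\operatorname{Re}t(u)-t(\operatorname{Re}u)\le\frac{\pi^2}{2\Lambda}\le\frac12 .$$
Also, $t(p)$ and $t(q)$ are within $\frac12$ of the endpoints of $A_l^*$. Hence $\operatorname{dist}(\operatorname{Re}t(u),A_l)\ge2W-1$ on the vertical sides. As $(2W-1)^2-\pi^2\ge W^2$, Lemma 4.1 and (4.2) give $V\lesssim W^4e^{-E}f(x)$.

On the horizontal sides,
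$$\int_p^q|H(u\pm id)|\,du\lesssim W^4(P+1)\,e^{\pi^2E/W^2}f(x),\qquad2\pi d\ge E\Big(1+\frac{\pi^2}{W^2}\Big)-1,$$
where the second inequality follows from the definition of $\theta$. Finally, $\chi_{A_l}\le e^{-E}$ outside $[t(p),t(q)]$. Therefore $\sum_jH(j)$ differs from $\int_{\mathbb R}\chi_{A_l}\phi$ by at most $CW^4Pe^{-E}f(x)\lesssim L^3e^{-E}f(x)$.

Next consider the two tails. By (4.2), restricting them to $b\le\eta$ and $b\ge1$ costs at most $2e^{-E}f(x)$. The $v_i$ are the zeros of $U_m(2v-1)$, where $U_m$ is the Chebyshev polynomial of the second kind. For $y\ge1$ and $0\le v\le1$,
$$\Big|1-(y+v)\sum_{i=1}^m\frac{\ell_i(v)}{y+v_i}\Big|=\Big|\frac{U_m(2v-1)}{U_m(-2y-1)}\Big|\le\frac{m+1}{(3+\sqrt8)^m}\le e^{-m}\le e^{-E}.$$
Take $(y,v)=(x/\eta,b/\eta)$ in the left tail and $(y,v)=(1/x,1/b)$ in the right tail, and integrate. The terms with $c_i^\pm$ then approximate the restricted tails with error at most $e^{-E}f(x)$. This proves (4.1).

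Since $m_N\le2\theta N+1$, we have $\#\mathcal B_N\le(1+4\theta)N+2$. For $N$ as in (2.4), the inequalities $n<\#\mathcal B_{N+1}$ and $\theta<1$ give $\theta N\ge n/(\theta^{-1}+4)-2$. Moreover,
$$(2\pi^2\log2)(\theta^{-1}+4)=P\big(1+O(W^{-2})\big)\big(1+O(W/P)\big)+O(1)=L+O(L^{1/3}).$$
Together with (4.1), this proves the error bound.

For the coefficient bound, note that $|U_m|\le m+1$ on $[-1,1]$ and $|U_m'|\ge m+1$ at the zeros of $U_m$. Markov's inequality therefore gives $|\ell_i|\le m^2$ on $[0,1]$. Since $y+v\le2(y+v_i)$, the absolute values of the tail terms of $R_N(\eta)$ sum to at most $2m^3f(\eta)$, and $m\le2n+1$. The trapezoidal terms are positive, and their sum is $\lesssim L^3f(\eta)$ by the estimate above. ∎

### 4.2. Stable Schemes

Let $f$ be admissible, and let $(r_n)$ be stable with $\kappa>0$. Fix $0<\lambda<\kappa$, so that
$$\|f-r_n\|_{L^\infty(I)}\le\rho^{-\lambda n}\quad\text{for all large }n. \tag{4.3}$$

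**Lemma 4.3.** *Uniformly on compact subsets of $\Omega$, $\log|f-r_n|\le-\lambda nh+o(n)$.*

*Proof.* The compact sets $\{h\ge\epsilon\}$ exhaust $\Omega$ as $\epsilon\downarrow0$. The function $\log|f-r_n|+\lambda nh$ is subharmonic in $\{\epsilon<h<\log\rho\}$. It is nonpositive on $I$, and by stability it is at most $\lambda n\epsilon+o(n)$ on $\{h=\epsilon\}$. Apply the maximum principle and let $\epsilon\downarrow0$. ∎

We now define the local density of the poles at a rescaled time $t\in[1,2]$. Let $\sigma_t^N=\frac1N\sum_{i\le tN}\delta_{-b_i}$. From now on, $N$ runs through a subsequence along which $\sigma_t^N\to\sigma_t$ weakly on $F$ for every rational $t$. By Lebesgue's differentiation theorem, the limits
$$D_t(\xi)=\lim_{\delta\downarrow0}\frac{\sigma_t([\xi-\delta,\xi+\delta])}{2\delta\,\tau'(\xi)},\qquad t\in[1,2]\cap\mathbb Q,$$
exist and are finite for almost every $\xi<0$. For irrational $t$, let $D_t$ be the supremum of $D_{t'}$ over rational $t'<t$. Then $D_t$ is nondecreasing in $t$, and
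$$\int D_t\,d\tau\le t. \tag{4.4}$$

Let $J_\delta(z)=\log^+(\delta/|z|)$, and let $M_\delta\psi(\zeta)$ denote the mean of $\psi$ over the circle $|z-\zeta|=\delta$. We have $J_\delta*\sigma_t(\xi)=\int_0^\delta\sigma_t([\xi-u,\xi+u])\,du/u$. Hence, by (2.6), for rational $t$ and almost every $\xi$,
$$J_\delta*\sigma_t(\xi)=2\delta\tau'(\xi)\big(D_t(\xi)+o(1)\big),\qquad M_\delta h(\xi)=2\delta\tau'(\xi)\big(1+o(1)\big)\qquad(\delta\downarrow0). \tag{4.5}$$

For a bounded Borel set $A\subset\mathbb R$, the function $1_A*J_\delta$ is continuous with compact support, so $\int_AJ_\delta*\sigma_1^N\to\int_AJ_\delta*\sigma_1$. Fatou's lemma then shows that, for almost every $\xi$ and all rational $\delta>0$,
$$\liminf_NJ_\delta*\sigma_1^N(\xi)\le J_\delta*\sigma_1(\xi). \tag{4.6}$$

Our main tool is Jensen's inequality. If $\Phi$ is meromorphic on the closed disk $|z-\zeta|\le\delta$, then
$$\log|\Phi(\zeta)|\le M_\delta(\log|\Phi|)(\zeta)+\sum_{\text{poles }p}J_\delta(\zeta-p), \tag{4.7}$$
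with poles counted by multiplicity. We apply it near a point $\xi<0$ to functions that satisfy $\log|\Phi|\le C+2G_{2N}$ by (2.5). Near $\xi$ we have $\mathsf G(z,p)\le C+\log^+(1/|z-p|)$ for all $p\in F$. So, on a circle of fixed radius, the arcs $|\operatorname{Im}z|<\epsilon$ contribute at most $Nc(\epsilon)$ to the mean, where $c(\epsilon)\to0$ as $\epsilon\to0$, uniformly in $N$ and in the center. When estimating the mean up to $o(N)$, we may therefore use bounds that hold only locally uniformly off the real axis.

The next lemma says that the approximant is essentially frozen near $\xi$ as long as $D_t(\xi)<\lambda t$. During that period, the poles already present must supply all the accuracy that is required.

**Lemma 4.4.** *For almost every $\xi<0$ and every rational $T\in[1,2]$,*
$$\sup_{t\in[1,T]\cap\mathbb Q}\frac{D_t(\xi)}t<\lambda\quad\Longrightarrow\quad2D_1(\xi)\ge\lambda T .$$

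*Proof.* Fix $\xi\notin\{-b_i\}$ at which (4.5) and (4.6) hold and $f^+$ exists with $\operatorname{Im}f^+(\xi)\ne0$.

*Step 1: later corrections are small near $\xi$.* By the hypothesis, there are rationals $1=t_0<\cdots<t_j=T$ with $D_{t_{l+1}}(\xi)<\lambda t_l$ for $0\le l<j$. (If $T=1$, then $j=0$.) Set
$$\Delta_l=r_{\lfloor t_{l+1}N\rfloor}-r_{\lfloor t_lN\rfloor},\qquad\Theta_l=J_\delta*\sigma_{t_{l+1}}-\lambda t_l\,M_\delta h .$$
By (4.5), we can fix $0<\delta<|\xi|/3$ and $c>0$ such that $\Theta_l(\xi)<-2c$ for all $l$.

Because the scheme is nested, the poles of $\Delta_l$ are simple and lie among the first $\lfloor t_{l+1}N\rfloor$ poles. By Lemma 4.3, $\log|\Delta_l|\le-\lambda t_lNh+o(N)$ locally uniformly off the real axis. Thus (4.7) gives
$$\log|\Delta_l(\zeta)|\le N\Theta_l(\zeta)+o(N)$$
uniformly on compact subsets of $\{|\zeta-\xi|\le\delta\}\setminus\mathbb R$.

Fix $0<\beta<1$. If $|\operatorname{Im}\zeta|\ge\beta|\zeta-\xi|$ and $p$ is real, then $|\xi-p|\le(1+1/\beta)|\zeta-p|$. Hence $J_\delta(\zeta-p)\le J_\delta(\xi-p)+\log(1+1/\beta)$. By dominated convergence, $\Theta_l(\zeta)\to\Theta_l(\xi)$ as $\zeta\to\xi$ in this cone. For all small rational $\delta'>0$, we therefore have $\Theta_l\le-c\le-\lambda Th$ on
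$$\Gamma=\{\zeta:|\zeta-\xi|=\delta',\ |\operatorname{Im}\zeta|\ge\beta\delta'\}.$$
Writing $f-r_N=f-r_{\lfloor TN\rfloor}+\sum_l\Delta_l$ and using Lemma 4.3 again, we obtain
$$\log|f-r_N|\le-\lambda TNh+o(N)\quad\text{uniformly on }\Gamma. \tag{4.8}$$

*Step 2: the first $N$ poles must account for (4.8).* Let $f^-(z)=\overline{f^+(\bar z)}$ and
$$\Phi_N=(f^+-r_N)(f^--r_N).$$
For small $\delta'$, this function is meromorphic on $|z-\xi|\le\delta'$, with at most double poles among $-b_1,\ldots,-b_N$. Off the real axis, one of its factors is $f-r_N$, and by stability both factors are at most $e^{o(N)}$ in modulus, locally uniformly. Since $r_N(\xi)$ is real, $\Phi_N(\xi)\ge(\operatorname{Im}f^+(\xi))^2>0$.

Apply (4.7) at $\xi$ with radius $\delta'$, divide by $N$, and use (4.6) and (4.8). The result is
$$0\le2J_{\delta'}*\sigma_1(\xi)-\lambda T\,M_{\delta'}(1_\Gamma h)(\xi).$$
Divide by $2\delta'\tau'(\xi)$ and let $\delta'\downarrow0$. By (2.6) and (4.5), $2D_1(\xi)\ge\lambda T\sqrt{1-\beta^2}$. Finally let $\beta\downarrow0$. ∎

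*Proof of Theorem 2.3.* Fix $\xi$ as in Lemma 4.4 and omit it from the notation. We claim that
$$\int_1^2D_t\,\frac{dt}{t^2}\ge\frac\lambda2. \tag{4.9}$$
Let $T_0=2D_1/\lambda$. The lemma with $T=1$ shows that $T_0\ge1$. If $T_0\ge2$, then $D_t\ge\lambda$ for all $t$, and (4.9) follows.

Suppose $T_0<2$. The conclusion of the lemma fails for every rational $T\in(T_0,2]$, so its hypothesis fails as well. Hence there are rationals $t_j\to t_*\in[1,T_0]$ with $\liminf_j D_{t_j}/t_j\ge\lambda$. By monotonicity, $D_t\ge\lambda t_*$ for $t>t_*$. Also $D_t\ge D_1\ge\lambda t_*/2$ for all $t$. Therefore
$$\int_1^2D_t\,\frac{dt}{t^2}\ge\frac{\lambda t_*}2\Big(1-\frac1{t_*}\Big)+\lambda t_*\Big(\frac1{t_*}-\frac12\Big)=\frac\lambda2 .$$
This proves (4.9). Integrating it against $\tau$ and using (4.4) gives $\log2\ge\lambda/2$. Since $\lambda<\kappa$ was arbitrary, $\kappa\le2\log2$.

If the normalized counting measures converge, then $D_t=tD_1$. At a point with $D_1<\lambda$, the lemma with $T=2$ would give $D_1\ge\lambda$. Thus $D_1\ge\lambda$ almost everywhere, and (4.4) gives $\lambda\le1$. ∎

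### 4.3. Arbitrary Schemes

Without stability, Lemma 4.3 is not available. We replace the local density by the potential $G_n(\xi)$, and (4.9) by the following inequality.

**Lemma 4.5.** *Let $t_0>0$, and let $\gamma\ge0$ be a nondecreasing step function on $[t_0,\infty)$ with locally finitely many jumps. Suppose that $\gamma(t')+\gamma(t)\ge t$ whenever $t_0\le t'\le t\le2t'$ and $\gamma(v)<v$ for all $v\in[t',t]$. Then*
$$\int_{t_0}^T\gamma(t)\,\frac{dt}{t^2}\ge\frac23\log\frac T{2t_0}\qquad(T\ge t_0).$$

*Proof.* Write $S(p,q)=\int_p^q\gamma(t)t^{-2}dt$. Where $\gamma(t)\ge t$, the integrand is at least $1/t$. The rest of $[t_0,T]$ consists of finitely many maximal intervals. Let $c<c'$ be the endpoints of one of them, and suppose first that $c>t_0$. Then $\gamma\ge c$ on $(c,c')$, by maximality and monotonicity. We show that $S(c,c')\ge\frac23\log(c'/c)$.

If $c'\le2c$, concavity of $1-e^{-u}$ gives
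$$S(c,c')\ge1-\frac c{c'}\ge\frac{\log(c'/c)}{2\log2}\ge\frac23\log\frac{c'}c .$$
If $c'>2c$, integrate $\gamma(t/2)+\gamma(t)\ge t$ against $t^{-2}dt$ over $(2c,c')$ to get
$$\tfrac32S(c,c')\ge\log\frac{c'}{2c}+S(c,2c)+\tfrac12S(c'/2,c'). \tag{4.10}$$
Here $S(c,2c)\ge\frac12$. With $p=c'/2$, use $\gamma(t)\ge\gamma(p)$ on $(p,4p/3)$ and $\gamma(t)\ge t-\gamma(p)$ on $(4p/3,2p)$. The terms containing $\gamma(p)$ cancel, leaving $S(p,2p)\ge\log\frac32$. Since $\frac32e>4$, we have $\frac12+\frac12\log\frac32>\log2$, and the desired bound follows.

If $c=t_0$, we still have $S(c,c')\ge\frac23\log(c'/(2c))$. This is trivial for $c'\le2c$ and follows from (4.10) otherwise. Summing over all pieces proves the lemma. ∎

*Proof of Theorem 2.5.* We may assume $\kappa>0$. Fix $0<\lambda<\kappa$, so that (4.3) holds. On $\Omega'=\mathbb C\setminus[0,\infty)$, let $f^+$ and $f^-$ be the branches of $z^{-s}$ with $\arg z\in(0,2\pi)$ and $\arg z\in(-2\pi,0)$. For large $m$ and $m\le n\le2m$, consider
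$$\Phi=(f^+-r_n)(f^--r_n)-(r_n-r_m)^2=f^+f^--(f^++f^-)r_n+2r_mr_n-r_m^2 .$$
By the second expression and nestedness, the pole at $-b_i$ is at most double for $i\le m$ and at most simple for $m<i\le n$. By (2.5), $|\Phi|\le C(1+|z|^{-2})e^{G_m+G_n}$. Hence
$$\log|\Phi|-G_m-G_n+4\log\Big|\frac{\sqrt{-z}}{1+\sqrt{-z}}\Big|$$
is subharmonic in $\Omega'$ and bounded above uniformly in $m$ and $n$.

On each side of $I$, one of $f^\pm$ equals $f$. The first expression for $\Phi$ then gives $|\Phi|\le C(\rho^{-\lambda n}+\rho^{-2\lambda m})\le C\rho^{-\lambda n}$ there. For $\xi<0$ with $\xi\notin\{-b_i\}$, the two-constants theorem yields
$$\log|\Phi(\xi)|\le G_m(\xi)+G_n(\xi)-\lambda n\,\omega(\xi)\log\rho+C(\xi), \tag{4.11}$$
where $\omega$ is the harmonic measure of $I$ in $\Omega'$:
$$\omega(-b)=1-\frac2\pi\big(\arctan\sqrt b+\arctan\sqrt{\eta/b}\,\big).$$
If $s=1/2$, then $\Phi=-1/z+2r_mr_n-r_m^2$ is rational. The maximum principle on $\widehat{\mathbb C}\setminus I$, applied to $\log|\Phi|-G_m-G_n-\mathsf G(\cdot,0)$, gives (4.11) with $\omega$ replaced by $1$. In that case we take $\omega\equiv1$ below.

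Fix such a $\xi$ and a number $0<a<\lambda\omega(\xi)\log\rho$, and set $\gamma(t)=G_{\lceil t\rceil}(\xi)/a$. We check the hypothesis of Lemma 4.5. Suppose $t'\le t\le2t'$ and $\gamma(v)<v$ on $[t',t]$. Put $m=\lceil t'\rceil$ and $n=\lceil t\rceil\le2m$. Then $G_j(\xi)<aj$ for $m<j\le n$, and for large $t'$, (2.5) gives
$$|r_n(\xi)-r_m(\xi)|\le\sum_{j>m}2\rho^{-\lambda(j-1)}e^{aj}.$$
The right side tends to zero as $m\to\infty$. On the other hand,
$$(f^+-r_n)(f^--r_n)(\xi)=|f^+(\xi)-r_n(\xi)|^2\ge|\xi|^{-2s}\sin^2\pi s .$$
So $\Phi(\xi)$ is bounded away from zero for large $t'$. By (4.11), $\gamma(t')+\gamma(t)\ge n\ge t$ once $t'\ge t_0(\xi,a)$.

Lemma 4.5 now applies. Letting $a\uparrow\lambda\omega(\xi)\log\rho$, we obtain
$$\liminf_{T\to\infty}\frac1{\log T}\int_1^TG_{\lceil t\rceil}(\xi)\,\frac{dt}{t^2}\ge\frac23\lambda\,\omega(\xi)\log\rho .$$
Since $\int G_n\,d\tau=n\log\rho$, Fatou's lemma gives $\lambda\int\omega\,d\tau\le\frac32$. This proves the assertion for $s=1/2$.

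For general $s$, the substitution $b\mapsto\eta/b$ preserves $\tau$ and exchanges the two arctangents. Therefore
$$\int(1-\omega)\,d\tau\le\frac4{\pi Z}\int_0^\infty\frac{\arctan\sqrt b}{b\sqrt{1+b}}\,db=\frac8{\pi Z}\int_0^{\pi/2}\frac{\varphi\,d\varphi}{\sin\varphi}\le\frac{2\pi}Z .$$
The bound $Z\ge\log(16/\eta)$ completes the proof. ∎

## 5. Concluding Remarks

For $x^{-s}$, equilibrium-distributed nested poles, including those of the rEIM, have index at most $1$, while free poles have index $2$. We have shown that the optimal index of stable nested schemes lies between these values in the limit $\eta\to0$, where it equals $2\log2$.

Two questions remain open. Without stability, our results place the lower and upper limits of the optimal index in $[2\log2,\,3/2]$, and we do not know whether exponentially large coefficients can help. We also do not know the optimal stable index for a fixed $\eta$, or whether it exceeds $1$ for the values of $\eta$ that occur in practice.
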